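# A Short Proof of Fisher Consistency for a Class of Non-Convex Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-class classifiers are usually trained with a surrogate for the 0/1 loss, so it matters what the minimizer of the surrogate risk reveals about the class probabilities. Neykov, Liu and Cai (2016) showed that, for a large class of possibly non-convex losses, it determines them through an explicit formula. We give a short, self-contained proof of their theorem at full strength. We first observe that any score vector falling short of the constraint has larger risk than the minimizer. The theorem then follows from a single inequality involving two coordinates. The proof needs no auxiliary system of equations, AM-GM inequality, Lagrange multipliers or derivatives of the loss.

**Keywords:** Fisher Consistency, Multiclass Classification, Non-Convex Losses, Exchange Argument

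## 1. Introduction

Consider predicting a label $C\in\{1,\dots,n\}$, $n\ge 2$, from a vector $\mathbf X$ by assigning a score to each class and choosing the highest. Fix a value of $\mathbf X$ and write $w_j=\mathbb P(C=j\mid\mathbf X)$. The probability of error is smallest for the Bayes rule, which picks a class with the largest $w_j$. Since the 0/1 loss is hard to optimize, the scores $\mathbf F=(F_1,\dots,F_n)^T$ are commonly fitted with a surrogate loss $\phi$. At the population level this means minimizing

$$L(\mathbf F)=\sum_{j=1}^n w_j\,\phi(F_j) \tag{1}$$

under a normalization such as $\sum_jF_j=0$. The loss is *Fisher consistent* if the minimizing scores reproduce the Bayes rule.

For two classes, Lin (2004) and Bartlett et al. (2006) gave general conditions for consistency. Zhang (2004) and Tewari and Bartlett (2007) developed the multi-class theory. Zou et al. (2008) applied Lagrange multipliers to (1) for smooth convex $\phi$, and found that $w_j$ is inversely proportional to $\phi'$ at the $j$th optimal score. Neykov et al. (2016, Theorem 2.1) extended this formula to a more general normalization and to losses that need be neither convex nor differentiable. Theirs is the only proof we know at that generality. It constructs a second feasible vector from $n$ nonlinear equations with a common parameter, and identifies that vector with the minimizer through the equality case of the AM-GM inequality.

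In this paper we show that the construction can be dropped, because the minimizer can also be compared with *infeasible* vectors, and suitable ones can be written down at once. The ingredients have precedents. Trading one coordinate against another is the classical argument behind Gibbs' lemma in resource allocation (Danskin, 1967; see also Patriksson, 2008). Lowering a large score and restoring the constraint by raising others is a device that Neykov et al. (2016) use for their existence result, Theorem 2.3. Our contribution is to isolate the restoring step as a lemma about infeasible vectors, and to show that this lemma and one exchange prove the main theorem.

Section 2 states the results and compares the proofs, and Section 3 gives a brief discussion. All proofs are in Appendix A, and they invoke no result from the works cited.

## 2. Fisher Consistency for a Class of Non-Convex Losses

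In this section we recall the class of losses and state the main theorem, followed by its two companion results. All three are due to Neykov et al. (2016), whose numbering we keep.

### 2.1 Recovering the Class Probabilities

Let $g$ and $k$ be continuous, strictly increasing functions on $\mathbb R$. Suppose that $g$ maps onto $(0,\infty)$ with $g(0)=1$, and that $k(0)<0\le\sup k$. We consider continuous losses $\phi$ such that

$$\phi(x)-\phi(x')\ \ge\ \{g(x)-g(x')\}\,k(x')\qquad\text{for all }x\in\mathbb R,\ x'\in S=\{z:k(z)\le0\}. \tag{2}$$

Examples with $g=\exp$ include the exponential loss, the logistic loss and the non-convex loss $\log\log(e^{-x}+e)$. Put

$$H_\phi(x)=g(x)k(x),\qquad P(\mathbf F)=\prod_{j=1}^n g(F_j),$$

and call $\mathbf F\in\mathbb R^n$ *feasible* if $P(\mathbf F)=1$. For $g=\exp$ this is the sum-to-zero constraint.

**Theorem 2.1** *Let $\phi$ satisfy (2) and let $w_1,\dots,w_n>0$. If $\widehat{\mathbf F}$ solves*

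$$\min_{\mathbf F\in\mathbb R^n}L(\mathbf F)\quad\text{subject to}\quad P(\mathbf F)=1, \tag{3}$$

*then there is a constant $\mathcal C<0$ such that*

$$w_jH_\phi(\widehat F_j)=\mathcal C,\qquad j=1,\dots,n. \tag{4}$$

*If $H_\phi$ is strictly monotone, no other feasible vector satisfies (4), with this or any other constant.*

The idea of the proof is as follows. A vector with $P<1$ can be made feasible, and strictly better, by shrinking its negative coordinates toward $0$. It is therefore worse than $\widehat{\mathbf F}$. Multiplying $g(\widehat F_i)$ by $1+t$ and $g(\widehat F_j)$ by $1-t$ gives such a vector, since $1-t^2<1$. Bounding its risk by (2) and letting $t\downarrow0$ leads to (4).

**Remark 2.1** *The proof uses only two properties of $k$: it is continuous, and it is negative on $(-\infty,0]$. Strict monotonicity of $k$, the condition on $\sup k$ and continuity of $\phi$ can all be omitted from Theorem 2.1.*

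### 2.2 The Bayes Rule and Existence of a Minimizer

When the weights are class probabilities, (4) gives

$$w_j=\frac{1/H_\phi(\widehat F_j)}{\sum_{l=1}^n 1/H_\phi(\widehat F_l)}. \tag{5}$$

Since $\mathcal C<0$, maximizing $H_\phi(\widehat F_j)=\mathcal C/w_j$ over $j$ yields the Bayes rule. Neykov et al. (2016) call this property *relaxed* Fisher consistency. The scores themselves are also correctly ordered, which is Fisher consistency in the usual sense.

**Proposition 2.2** *In the setting of Theorem 2.1, $w_i>w_j$ implies $\widehat F_i>\widehat F_j$. In particular, $\operatorname{argmax}_j\widehat F_j\subseteq\operatorname{argmax}_jw_j$.*

Both statements assume that a minimizer exists. The next result gives conditions for this.

**Theorem 2.3** *Let $\phi$ satisfy (2) and let $w_1,\dots,w_n>0$. Problem (3) has a solution in each of the following cases:*

*i. $\phi$ is decreasing on $\mathbb R$ and, for every $c>0$,*

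$$c\,\phi\{g^{-1}(u)\}+\phi\{g^{-1}(u^{1-n})\}\to+\infty\quad\text{as }u\downarrow0; \tag{6}$$

*ii. $\phi$ is not decreasing on $\mathbb R$.*

These two results play no part in the proof of Theorem 2.1. We prove them for completeness, essentially as Neykov et al. (2016) do.

### 2.3 Comparison with Earlier Proofs

The original proof of Theorem 2.1 defines $\widetilde F_j=k^{-1}[\mathcal C/\{w_jg(\widehat F_j)\}]$ and brackets a value of $\mathcal C$ for which $\widetilde{\mathbf F}$ is feasible. It then plays (2) against the AM-GM inequality, and deduces $\widetilde{\mathbf F}=\widehat{\mathbf F}$ from the case of equality. A complete version must also control the domain of $k^{-1}$, because $k$ may have no zero, as for the exponential loss, or may be bounded below. The proof given here never inverts $k$ and treats all these cases together.

One could also try to extend the multiplier argument of Zou et al. (2008). This requires proving that $\phi\circ g^{-1}$ is differentiable on $g(S)$, confining the optimal scores to $S$, and dealing with the endpoint of $S$ in the multiplier rule. Our proof retains only the confinement. Some global step of this kind is unavoidable, as the next example shows.

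**Example 2.1** *Let $g(x)=e^x$, $k(x)=e^x-2$ and $z=\log2$. Set $\phi(x)=(e^x-2)^2/2$ for $x\le z$ and $\phi(x)=(x-z)|x-1|^{1/2}$ for $x>z$. For $x\le z$, condition (2) is the tangent inequality for $(u-2)^2/2$. For $x>z$ it follows from the case $x=z$, because $\phi(x)\ge\phi(z)$ and $k(x')\le0$. When $n=2$, the cusp at $1$ makes $(1,-1)^T$ a local minimizer of (3) for any positive weights. Yet $H_\phi(1)>0$, so local optimality does not imply (4).*

## 3. Discussion

Identity (4) says that, at the optimum, a small relative increase in $g(F_j)$ is worth the same for every class. In our proof, condition (2) has two roles. Globally, it makes $\phi$ strictly decreasing on the negative half-line and minimal at any zero of $k$. Locally, it bounds the cost of moving a score. The argument concerns the population problem (3). Convergence of the boosting algorithms of Neykov et al. (2016) is a separate question, which we have not revisited.

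## Appendix A. Proofs

We read (2) as a bound on the cost of moving a score from $x$ to $x'$:

$$\phi(x')-\phi(x)\ \le\ \{g(x')-g(x)\}\,k(x')\qquad\text{whenever }k(x')\le0. \tag{7}$$

In particular, $\phi$ is strictly decreasing on $(-\infty,0]$, where $k<0$, and any zero of $k$ minimizes $\phi$ over $\mathbb R$.

**Lemma A.1** *If $P(\mathbf F)<1$, then multiplying the negative coordinates of $\mathbf F$ by a suitable $s\in[0,1)$ gives a feasible vector with strictly smaller $L$.*

**Proof** After this multiplication, $P$ is a continuous function of $s$ that is at least $1$ at $s=0$ and less than $1$ at $s=1$. Hence it equals $1$ for some $s\in[0,1)$. At least one coordinate has moved, and those that moved have increased within $(-\infty,0]$, where $\phi$ is strictly decreasing. ■

**Proof [Proof of Theorem 2.1]** By Lemma A.1 and the optimality of $\widehat{\mathbf F}$,

$$P(\mathbf F)<1\quad\Longrightarrow\quad L(\mathbf F)>L(\widehat{\mathbf F}). \tag{8}$$

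It follows that $k<0$ on $(-\infty,\widehat F_j)$ for every $j$. Otherwise $k$ would have a zero $z<\widehat F_j$, and replacing $\widehat F_j$ by $z$ would lower $P$ without raising $L$, contrary to (8).

Put $m_j=w_jH_\phi(\widehat F_j)$ and choose $i$ with $m_i$ smallest. Feasibility forces some coordinate of $\widehat{\mathbf F}$ to be nonpositive, so $m_i<0$ and hence $k(\widehat F_i)<0$. Given $j\ne i$ and $t\in(0,1)$, form $\mathbf F$ from $\widehat{\mathbf F}$ by changing only coordinates $i$ and $j$, so that

$$g(F_i)=(1+t)\,g(\widehat F_i),\qquad g(F_j)=(1-t)\,g(\widehat F_j).$$

Then $P(\mathbf F)=1-t^2<1$, and $\mathbf F\to\widehat{\mathbf F}$ as $t\downarrow0$. We have $k(F_j)<0$ because $F_j<\widehat F_j$, and $k(F_i)<0$ for small $t$ by continuity. Thus (8) and (7) give

$$0\ <\ \frac{L(\mathbf F)-L(\widehat{\mathbf F})}{t}\ \le\ w_i\,g(\widehat F_i)\,k(F_i)-w_j\,g(\widehat F_j)\,k(F_j)\ \xrightarrow[t\downarrow0]{}\ m_i-m_j .$$

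So $m_j\le m_i$, and equality holds by the choice of $i$. This proves (4) with $\mathcal C=m_i<0$.

For uniqueness, let a feasible $\mathbf F'$ satisfy (4) with constant $\mathcal C'$. Then $H_\phi(F'_j)-H_\phi(\widehat F_j)=(\mathcal C'-\mathcal C)/w_j$ for all $j$. If $H_\phi$ is strictly monotone, the differences $F'_j-\widehat F_j$ are therefore all positive, all negative or all zero. Only the last is compatible with $P(\mathbf F')=P(\widehat{\mathbf F})$. ■

The comparison of constants in the last paragraph also appears in Zou et al. (2008, proof of Theorem 2).

**Proof [Proof of Proposition 2.2]** Let $w_i>w_j$. By (4), $\widehat F_i\ne\widehat F_j$ and $k(\widehat F_j)<0$. If $\widehat F_i<\widehat F_j$, then $\phi(\widehat F_j)<\phi(\widehat F_i)$ by (7). Swapping the two coordinates preserves feasibility and changes $L$ by $(w_i-w_j)\{\phi(\widehat F_j)-\phi(\widehat F_i)\}<0$, a contradiction. ■

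**Proof [Proof of Theorem 2.3]** The feasible set is closed and contains $\mathbf 0$, and $L$ is continuous. It therefore suffices to restrict (3) to vectors whose values $g(F_j)$ lie in a fixed compact subinterval of $(0,\infty)$.

In case i, let $\mathbf F$ be feasible and let $u=g(F_i)$ be the smallest of the $g(F_j)$. Then $u\le g(F_j)\le u^{1-n}$ for all $j$, so

$$L(\mathbf F)\ \ge\ w_i\,\phi\{g^{-1}(u)\}+\Big(\sum_{j\ne i}w_j\Big)\phi\{g^{-1}(u^{1-n})\}.$$

By (6), the right side tends to $+\infty$ as $u\downarrow0$, for each of the finitely many $i$. Hence there is $u_0>0$ such that every feasible $\mathbf F$ with $L(\mathbf F)\le L(\mathbf 0)$ has all $g(F_j)\in[u_0,u_0^{1-n}]$.

In case ii, (7) shows that $k$ cannot be negative everywhere, so it has a zero $z>0$. If a feasible vector has coordinates above $z$, lowering them to $z$ makes $P<1$ without raising $L$. Lemma A.1 then gives a better feasible vector with no coordinate above $z$. Every feasible vector of this kind has all $g(F_j)\in[g(z)^{1-n},g(z)]$. ■
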